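\documentclass[aps,prd,amsfonts,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{{\rm tr\,}}
\newcommand{\Tr}{{\rm Tr\,}}
\newcommand{\RE}{{\rm Re\,}}
\newcommand{\U}{{\rm U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Mermin-Wagner-Coleman Theorem for Two-Dimensional Lattice QCD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the chiral condensate of two-dimensional lattice gauge theory with dynamical staggered fermions vanishes in the chiral limit. The result holds for every compact Lie gauge group, every representation, any number $N_{\rm f}\geq1$ of degenerate unrooted flavors and every coupling $\beta\geq0$ of the Wilson action. On even square tori with antiperiodic boundary conditions we show that $\Sigma(m)\leq C(m/M)^\alpha\Sigma(M)$ for $m\leq M\leq1$ in lattice units, where $C$ and $\alpha>0$ do not depend on the volume. For fundamental quarks and $\beta>0$ the exponent is explicit, and it is of order $1/N_{\rm c}$ at fixed 't~Hooft coupling and $N_{\rm f}$. In the massless theory the pion correlator decays at least as a power, and the microscopic domain of the Dirac spectrum becomes empty at large volume. No rescaling of the small quark masses makes the partition function converge to that of chiral random matrix theory. The quenched theory is not covered.
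\end{abstract}
\maketitle

\section{Introduction}

The order parameter of chiral symmetry can be read off from the small eigenvalues of the Dirac operator. By the Banks-Casher relation \cite{BC}, a condensate $\Sigma$ corresponds to a level spacing $\pi/\Sigma V$ at the origin, where $V$ is the volume. For quark masses of this size the partition function reduces to an integral over the constant Goldstone mode \cite{LS},
\begin{equation}\label{rmt}
\frac{Z(m)}{Z(0)}\longrightarrow\mathcal{Z}(x)=\int dU\,e^{x\,\RE\tr U},\qquad x\propto m\Sigma V .
\end{equation}
The integral runs over a compact manifold fixed by the symmetry breaking pattern. It is also the microscopic limit of a chiral random matrix theory \cite{SV}.

In two dimensions the Mermin-Wagner-Coleman theorem \cite{MW,Coleman} is expected to forbid the condensate. Nevertheless, Kieburg, Verbaarschot and Zafeiropoulos \cite{KVZ} found that quenched two-dimensional lattice Dirac spectra follow random matrix theory about as well as four-dimensional ones. They singled out this conflict as the main problem left by their work and discussed two ways out. The non-compact symmetry of the supersymmetric generating function might be broken, as it is in hyperbolic spin models \cite{DNS}. Alternatively, the determinant of massless quarks might remove the eigenvalues from the domain where random matrix theory applies. The second possibility is a question about dynamical quarks.

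The known forms of the theorem do not answer it. The method of McBryan and Spencer \cite{McB} uses a positive local weight. In lattice QCD the weight is Grassmann valued before the quarks are integrated out and non-local afterwards. The quantum versions \cite{KT,BFU} concern positive temperature, whereas a Euclidean plane describes the ground state of a chain, and such ground states can break a $\U(1)$ symmetry \cite{WKL}. In fact, the statement is false for general lattice fermions. If the links are set to one and the staggered phases are dropped, the lattice chiral symmetry survives, but there is a Fermi surface and the spectral density does not vanish at the origin.

Nonetheless, a power law $\Sigma\sim m^\alpha$ is generally taken for granted \cite{Chandra}. Witten found correlations decaying as $|x|^{-1/N}$ in the $N$-component Thirring model \cite{Witten}, and bosonization gives the exponent of the multi-flavor Schwinger model \cite{Smilga}. The rigorous results known to us concern infinite gauge coupling. There the one-flavor $\U(1)$ theory is the monomer-dimer model \cite{RW}. Its monomer correlation in the plane decays as $|x|^{-1/2}$, as conjectured by Fisher and Stephenson \cite{FS} and proved by Dub\'edat \cite{Dub} using exact solvability. The closest earlier work is that of Taggi and Wu \cite{TW}. They proved a Mermin-Wagner theorem for dimers and related loop models without a positive spin measure, and showed that the spatial average of the monomer correlation tends to zero on two-dimensional slabs. In four and more dimensions, chiral symmetry breaking at infinite coupling was proved for a class of models by Salmhofer and Seiler \cite{SS}.

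In this paper we prove the theorem, with a power law, for $N_{\rm f}\geq1$ degenerate staggered flavors, any compact Lie gauge group and any Wilson coupling $\beta\geq0$. On even square tori we prove more: the condensate has no plateau on any mass scale below the cutoff, in any volume. Hence Eq.~\eqref{rmt} fails even if $\Sigma$ is allowed to depend on the volume. With massless sea quarks the determinant empties the microscopic domain, and the order parameter of the non-compact symmetry vanishes as well. We prove nothing about the quenched theory.

We use the complex rotations of Refs.~\cite{McB,KT}, the positivity of the lattice transfer matrix \cite{OS,STW}, and the H\"older inequality behind chessboard estimates \cite{FILS}. Koma and Tasaki observed that the first order effect of a complex rotation on a Hamiltonian is anti-Hermitian. Our main step is a Euclidean counterpart that holds in the presence of dynamical gauge fields. If a chiral rotation is constant on $2\times2$ blocks, its effect on one plaquette is unitary to first order. This bounds the partition function by that of a leading order chiral Lagrangian, which we then treat as a dilute Coulomb gas.

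The model and the results are given in Section~\ref{sec:model}. Local chiral rotations are studied in Section~\ref{sec:rot}, and the main theorem is proved in Section~\ref{sec:mass}. Section~\ref{sec:spec} deals with the Dirac spectrum and with other lattices, and we conclude in Section~\ref{sec:concl}. The transfer matrix and the one-plaquette estimate are derived in the appendices.

\section{Two-Dimensional Lattice QCD with Dynamical Fermions}\label{sec:model}

\subsection{General lattice model}

Let $G$ be a closed subgroup of $\U(N_{\rm c})$ and $R$ a continuous unitary representation of dimension $d_R$. The lattice is $(\mathbb{Z}/L\mathbb{Z})^2$ with $L\geq4$ even, $V=L^2$ and unit spacing. Distances are measured in the maximum norm on the torus. The staggered Dirac operator of one flavor is
\begin{equation}\label{dirac}
(\mathcal{D}\chi)(x)=\sum_{\nu=1,2}\eta_\nu(x)\left[R(U_\nu(x))\chi(x+\hat\nu)-R(U_\nu(x-\hat\nu))^\dagger\chi(x-\hat\nu)\right],\qquad \eta_1=1,\quad\eta_2=(-1)^{x_1},
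\end{equation}
with antiperiodic boundary conditions in both directions. It is anti-Hermitian and anticommutes with $\epsilon(x)=(-1)^{x_1+x_2}$, which generates the lattice chiral symmetry. For $N_{\rm f}\geq1$ flavors we replace $R$ by $\mathcal{R}=R^{\oplus N_{\rm f}}$, of dimension
\begin{equation}
N=N_{\rm f}\,d_R,
\end{equation}
and call the resulting operator $D$. For site dependent masses $\mu_x\geq0$ the partition function is
\begin{equation}\label{Z}
Z(\mu)=\int dU\prod_pw(U_p)\det(D+\mu),\qquad w(U)=e^{\beta\,\RE\tr U},\quad\beta\geq0 .
\end{equation}
Here $dU$ is the normalized Haar measure and $U_p$ is the plaquette variable. The strong coupling limit is $\beta=0$.

The determinant is non-negative, as shown below, and it does not vanish for $U=1$ and $\mu=0$. Hence $Z(0)>0$. For a constant mass $m$ we define the free energy and the condensate, and for $x\neq y$ the pion correlator of the massless theory, by
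\begin{equation}
\F(m)=\log\frac{Z(m)}{Z(0)},\qquad\Sigma(m)=\frac{\F'(m)}{V},\qquad
\mathcal{C}(x,y)=\frac1{Z(0)}\frac{\partial^2Z}{\partial\mu_x\partial\mu_y}\Big|_{\mu=0}.
\end{equation}

\subsection{Results}

\begin{theorem}\label{main}
For every $G$, $R$, $N_{\rm f}\geq1$ and $\beta\geq0$ there are $C<\infty$ and $0<\alpha<1$ such that, for all even $L\geq4$ and all $0<m\leq M\leq1$,
\begin{equation}\label{ratio}
\F(m)\leq C\left(\frac mM\right)^{1+\alpha}\F(M),\qquad\Sigma(m)\leq C\left(\frac mM\right)^{\alpha}\Sigma(M).
\end{equation}
Moreover,
\begin{equation}\label{absolute}
\F(m)\leq CVm^{1+\alpha},\qquad\Sigma(m)\leq Cm^\alpha,\qquad0\leq\mathcal{C}(x,y)\leq C|x-y|^{-4\alpha}.
\end{equation}
For any $\beta_0>0$ the constants can be chosen independently of $\beta\geq\beta_0$. If $R$ is the defining representation and $\beta>0$, one can take
\begin{equation}\label{alpha}
\frac1\alpha=2+32N+\frac{64N^2}{\beta},\qquad N=N_{\rm c}N_{\rm f}.
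\end{equation}
\end{theorem}

For $\beta\propto N_{\rm c}$ and fixed $N_{\rm f}$, the exponent \eqref{alpha} is of order $1/N_{\rm c}$, the order found in Ref.~\cite{Witten}. We do not claim that it is optimal. Below, $C$ denotes constants that are independent of $L$ and of the masses and may change from line to line.

Let $\langle\cdot\rangle_m$ be the average with the weight \eqref{Z} at sea quark mass $m$. Let $\mathcal{N}(\lambda)$ be the number of eigenvalues of $\mathcal{D}$ of modulus at most $\lambda$.

\begin{corollary}\label{spectrum}
In the setting of Theorem~\ref{main}, for $0<\lambda\leq1/2$ and $0\leq m\leq\lambda$,
\begin{equation}
\frac1V\left\langle\tr(\mathcal{D}+\lambda)^{-1}\right\rangle_m\leq C\lambda^\alpha,\qquad\langle\mathcal{N}(\lambda)\rangle_m\leq CV\lambda^{1+\alpha}.
\end{equation}
\end{corollary}

For $m\leq\lambda=O(1/V)$ the mean number of eigenvalues below $\lambda$ is therefore $O(V^{-\alpha})$. The first quantity is the condensate of a valence quark of mass $\lambda$. Up to a sign it is also that of its bosonic partner, which is the order parameter of the non-compact symmetry.

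\begin{corollary}\label{normt}
In the setting of Theorem~\ref{main}, let $\mathcal{Z}$ satisfy $0<\log\mathcal{Z}(x)\leq ax$ for $x>0$, as the integrals \eqref{rmt} do. There is an $x_0>1$, depending only on $C$, $\alpha$ and $\mathcal{Z}$, such that for every even $L\geq4$ and every $0<\delta\leq1/x_0$ the ratio
\begin{equation}
\F(x\delta)/\log\mathcal{Z}(x)
\end{equation}
lies outside $[1/2,2]$ for $x=1$ or for $x=x_0$. Thus there is no sequence $\delta_L\to0$ with $Z(x\delta_L)/Z(0)\to\mathcal{Z}(x)$ for all $x>0$, even if $\beta$ varies with $L$ in $[\beta_0,\infty)$.
\end{corollary}

This is a rigorous form, for the partition function, of the estimate in Ref.~\cite{KVZ} that the two-dimensional Thouless energy stays finite in units of the level spacing. The results are compared with a chirally broken phase in Table~\ref{table}.

\begin{table}
\begin{tabular}{|l|c|c|}\hline
Quantity & Broken phase & Two dimensions, $N_{\rm f}\geq1$\\ \hline\hline
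$\Sigma(m)$ for $V\to\infty$, then $m\to0$ & constant & $\leq Cm^\alpha$\\
$\mathcal{C}(x,y)$ at large odd distance & constant & $\leq C|x-y|^{-4\alpha}$\\
$\langle\mathcal{N}(x/V)\rangle_0$ & $\propto x$ at large $x$ & $\leq Cx^{1+\alpha}V^{-\alpha}$\\
$\F(x\delta)/\F(\delta)$ for $1\leq x\leq1/\delta$ & $\propto x$ at large $x$ & $\geq x^{1+\alpha}/C$\\ \hline
\end{tabular}
\caption{The behavior expected for spontaneously broken chiral symmetry and the bounds proved here.}\label{table}
\end{table}

\subsection{Monomer expansion}

Expand $\det(D+\mu)$ in the diagonal entries $\mu$. The coefficients are principal minors of $D$, which have the form
\begin{equation}
\det\begin{pmatrix}0&W\\-W^\dagger&0\end{pmatrix}.
\end{equation}
This equals $|\det W|^2$ if $W$ is square and vanishes otherwise. The same holds if the hopping terms are multiplied by real link weights. Hence all determinants in this paper are non-negative, and
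\begin{equation}\label{monomer}
\frac{Z(\mu)}{Z(0)}=\sum_n\W(n)\prod_x\mu_x^{n_x},\qquad\W(n)\geq0,\quad\W(0)=1 .
\end{equation}
We call $n_x\in\{0,\ldots,N\}$ the number of monomers at $x$. Only even values of $|n|=\sum_xn_x$ contribute. It follows that $\F$ is non-negative, increasing and convex in $\log m$, and that $\mathcal{C}(x,y)=\W(\delta_x+\delta_y)$.

\section{Local Chiral Rotations}\label{sec:rot}

Put $\ell=L/2$ and divide the lattice into $2\times2$ blocks. The block $z=(i,j)\in(\mathbb{Z}/\ell\mathbb{Z})^2$ consists of the sites with $x_1\in\{2i,2i+1\}$ and $x_2\in\{2j,2j+1\}$. This section is devoted to the following bound.

\begin{proposition}\label{domination}
There are $\kappa\geq1$ and $b_0>0$, independent of $L$, with the following property. Let $m_z\geq0$, and let $\phi_z$ be real with $|\phi_z-\phi_{z+\hat\nu}|\leq b_0$. For $x$ in block $z$ put $\mu_x=m_z\,e^{2\epsilon(x)\phi_z}$. Then
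\begin{equation}\label{dom}
\log\frac{Z(\mu)}{Z(0)}\leq\kappa\sum_{z,\nu}(\phi_z-\phi_{z+\hat\nu})^2+\frac1{\ell^2}\sum_z\F(m_z).
\end{equation}
The constants $\kappa$ and $b_0$ are those of Lemma~\ref{plaquette} below.
\end{proposition}

The right hand side has the form of a chiral Lagrangian for an imaginary pion field, with $\kappa$ in the role of the squared decay constant.

\subsection{Transfer matrix}

We allow a positive weight on each hopping term. We also allow each plaquette to carry its own weight, which is a continuous real class function invariant under inversion.

Consider the row $x_2=t$, and let $D_{1,t}$ be the horizontal part of $D$ on it. Since $\eta_2$ anticommutes with $D_{1,t}$, the $NL\times NL$ matrix $h_t=\eta_2(D_{1,t}+\mu)$ is Hermitian. This is where the staggered phases are used. Let $\Gamma(X)$ denote the action of a matrix $X$ on the exterior algebra, and put
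\begin{equation}
T_t=\Gamma(\tau(h_t)),\qquad\tau(h)=\begin{pmatrix}-h&1\\1&0\end{pmatrix}.
\end{equation}
As a function of the horizontal links, $T_t$ is a bounded self-adjoint multiplication operator on $L^2(G^L)\otimes\bigwedge\mathbb{C}^{2NL}$.

For a plaquette weight $w$, let $K[w]$ be the operator on $L^2(G)$ with kernel $w(UU'^{-1})$. Let $\mathbf{K}_t$ be the tensor product of these operators over the plaquettes between rows $t$ and $t+1$. Let $\omega_t$ be the diagonal matrix of vertical hopping weights between these rows, and put $\Omega_t=\det\omega_t\;\Gamma(\omega_t^{-1}\oplus\omega_t)$. We show in Appendix~\ref{appA} that
\begin{equation}\label{trace}
Z=\Tr\prod_{t=L-1}^{0}\left(\Pi\,\mathbf{K}_t\Omega_tT_t\right).
\end{equation}
Here $\Pi$ is the orthogonal projection that imposes Gauss's law. It commutes with all other factors, and $\Omega_t>0$ commutes with $\mathbf{K}_t$. All operators $K[w]$ used below are non-negative. Their kernels are continuous, so they are of trace class. We write $\mathbf{K}$ for $\mathbf{K}_t$ when all plaquettes carry the Wilson weight.

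Let $\psi_i$ and $\xi_i$ be the annihilation operators of the two summands $\mathbb{C}^{NL}$. For Hermitian $k$ we have
\begin{equation}\label{shift}
\tau(h+k)=\begin{pmatrix}1&-k\\0&1\end{pmatrix}\tau(h),\qquad
\Gamma(\tau(h+k))=e^{Y}\,\Gamma(\tau(h))=\Gamma(\tau(h))\,e^{Y^\dagger},\qquad Y=-\sum_{ij}k_{ij}\psi_i^\dagger\xi_j .
\end{equation}
The operators $Y$ are nilpotent and commute with each other.

As a first application take $k=\eta_2m$. Then $e^Y$ commutes with $\Pi$ and $\mathbf{K}$, and it is a tensor product of $NL$ factors of norm $m/2+\sqrt{1+m^2/4}\leq e^{m/2}$. Let $T$ be the massless row operator. Since $L$ is even, $Z(0)=\|\Pi\mathbf{K}^{1/2}T\mathbf{K}^{1/2}\|_L^L$ in terms of Schatten norms. H\"older's inequality gives
\begin{equation}\label{apriori}
\F(m)\leq NVm/2=2N\ell^2m .
\end{equation}

\subsection{One plaquette}

The horizontal links that join neighboring blocks divide the sites of a row into disjoint pairs. Accordingly, the Hilbert space is a tensor product of one factor $L^2(G)\otimes\bigwedge\mathbb{C}^{4N}$ for each such link and one factor $L^2(G)$ for each remaining link. A link $U$ between blocks contributes to $h_t$ the matrix
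\begin{equation}\label{k}
k(U)=\pm\begin{pmatrix}0&\mathcal{R}(U)\\\mathcal{R}(U)^\dagger&0\end{pmatrix}.
\end{equation}
Let $Y(U)$ be the corresponding operator in Eq.~\eqref{shift}, and define
\begin{equation}\label{B}
B(b)=\begin{cases}\exp\left[(e^b-1)Y(U)\right],&\beta>0,\\[2pt]
S(e^b)S(1)^{-1}\ \text{ with }\ S(c)=\int_GdU\,e^{cY(U)},&\beta=0.\end{cases}
\end{equation}
The matrix $S(1)$ is invertible, because $S(1)-1$ strictly raises the number of $\psi$ particles.

Let $T(b)$ be the row operator with weights $e^{b_i}$ on the links between blocks, let $T=T(0)$, and put $\mathbf{B}(b)=\bigotimes_iB(b_i)$. Then
\begin{equation}\label{insert}
\mathbf{K}\,T(b)\,\mathbf{K}=\mathbf{K}\,\mathbf{B}(b)\,T\,\mathbf{K}=\mathbf{K}\,T\,\mathbf{B}(b)^\dagger\,\mathbf{K}.
\end{equation}
For $\beta>0$ this follows from Eq.~\eqref{shift}, and it holds without the factors $\mathbf{K}$. For $\beta=0$, $\mathbf{K}$ projects on constant functions, so each link of the row is averaged separately. A link between blocks enters only through the left factor $\exp[e^bY(U)]$, whose average is $B(b)S(1)$. This gives the first equality, and the second follows by taking the adjoint.

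For bounded operators $E$ and $P\geq0$ we write $E\prec P$ if
\begin{equation}
|\langle f,Eg\rangle|^2\leq\langle f,Pf\rangle\langle g,Pg\rangle\quad\text{for all }f,g .
\end{equation}
Equivalently, $E=P^{1/2}\Theta P^{1/2}$ with $\|\Theta\|\leq1$. The relation is preserved by tensor products and by increasing $P$.

\begin{lemma}\label{plaquette}
There are $\kappa\geq1$ and $b_0>0$ such that for $|b|\leq b_0$, and for either sign in Eq.~\eqref{k}, there is a plaquette weight $w_b$ with $K[w_b]\geq0$ and
\begin{equation}
B(-b)^\dagger K[w]B(b)\prec K[w_b],\qquad0\leq w_b\leq e^{\kappa b^2}w .
\end{equation}
The constants can be chosen independently of $\beta\geq\beta_0>0$. For the defining representation and $\beta>0$, any $\kappa>2N+4N^2/\beta$ is admissible.
\end{lemma}

The proof is given in Appendix~\ref{appB}. The point is that the bound has no term linear in $b$. The two links of the plaquette are rescaled in opposite directions, so the first order term is anti-Hermitian.

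\subsection{Proof of Proposition~\ref{domination}}

For real $b_\nu(z)$, let $Z(m;b_1,b_2)$ be the partition function with block masses $m_z$ and the following hopping weights. The link from a site $x$ in block $z$ to the site $x+\hat\nu$ in block $z+\hat\nu$ has weight $e^{-\epsilon(x)b_\nu(z)}$. Links inside blocks have weight one.

Multiply $D+\mu$ on both sides by $e^{-\epsilon\phi}$. This matrix has determinant one, because each block has two sites of each parity. We obtain
\begin{equation}\label{rotate}
Z(\mu)=Z(m;b_1,b_2),\qquad b_\nu(z)=\phi_z-\phi_{z+\hat\nu}.
\end{equation}
From now on $b_1$ and $b_2$ are arbitrary fields bounded by $b_0$.

In row $2j$ the horizontal weights are $e^{b_1(i,j)}$, and in row $2j+1$ they are $e^{-b_1(i,j)}$. The two rows have the same masses. Let $T^{(j)}$ be their common row operator at $b_1=0$. Equations~\eqref{trace} and \eqref{insert} give
\begin{equation}
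Z(m;b_1,b_2)=\Tr\prod_{j=\ell-1}^0\left(Q_jT^{(j)}E_jT^{(j)}\right),\qquad
Q_j=\Pi\mathbf{K}\Omega_{2j+1}\geq0,\qquad E_j=\mathbf{B}(-b_1(\cdot,j))^\dagger\,\mathbf{K}\,\mathbf{B}(b_1(\cdot,j)).
\end{equation}
At $\beta=0$ we have also used $\mathbf{K}^2=\mathbf{K}$. By Lemma~\ref{plaquette}, $E_j=P_j^{1/2}\Theta_jP_j^{1/2}$ with $\|\Theta_j\|\leq1$. Here $P_j$ is obtained from $\mathbf{K}$ by replacing $w$ with $w_{b_1(i,j)}$ on the plaquette between the blocks $(i,j)$ and $(i+1,j)$, for every $i$. H\"older's inequality with $2\ell=L$ factors yields
\begin{equation}\label{holder}
Z(m;b_1,b_2)\leq\prod_j\big\|Q_j^{1/2}T^{(j)}P_j^{1/2}\big\|_L\,\big\|Q_{j-1}^{1/2}T^{(j)}P_j^{1/2}\big\|_L .
\end{equation}

For a block field $f$, let $f^{(j)}$ be the field that repeats the block row $j$ everywhere, $f^{(j)}(i,j')=f(i,j)$. We have
\begin{equation}
\big\|Q_{j'}^{1/2}T^{(j)}P_j^{1/2}\big\|_L^L=\Tr\big(Q_{j'}T^{(j)}P_jT^{(j)}\big)^\ell .
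\end{equation}
By Eq.~\eqref{trace} this is again a partition function. It has masses $m^{(j)}$, no horizontal weights, vertical weights given by $b_2^{(j')}$, and plaquette weights $w_{b_1(i,j)}$ in each of the $\ell$ block rows. Its determinant is non-negative, so we can use $w_b\leq e^{\kappa b^2}w$ under the integral:
\begin{equation}
\Tr\big(Q_{j'}T^{(j)}P_jT^{(j)}\big)^\ell\leq\exp\Big[\kappa\ell\sum_ib_1(i,j)^2\Big]\,Z\big(m^{(j)};0,b_2^{(j')}\big).
\end{equation}
Inserting this in Eq.~\eqref{holder} gives
\begin{equation}\label{half}
\log Z(m;b_1,b_2)\leq\kappa\sum_zb_1(z)^2+\frac1{2\ell}\sum_j\left[\log Z\big(m^{(j)};0,b_2^{(j)}\big)+\log Z\big(m^{(j)};0,b_2^{(j-1)}\big)\right].
\end{equation}

The model is symmetric under exchange of the two axes, since conjugation by $(-1)^{x_1x_2}$ restores the staggered phases. Applying Eq.~\eqref{half} with the axes exchanged, we find
\begin{equation}
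\log Z\big(m^{(j)};0,b_2^{(j')}\big)\leq\kappa\ell\sum_ib_2(i,j')^2+\frac1\ell\sum_i\log Z(m_{(i,j)}),
\end{equation}
where the last partition functions have a constant mass. The last two inequalities and Eq.~\eqref{rotate} give Eq.~\eqref{dom}. \hfill$\square$

\section{Mass Dependence of the Partition Function}\label{sec:mass}

We now prove Theorem~\ref{main} with
\begin{equation}\label{exponents}
\gamma=\frac1{8\kappa},\qquad\alpha=\frac{\gamma}{2+\gamma}=\frac1{1+16\kappa}.
\end{equation}
The choice $\kappa=2N+4N^2/\beta+1/16$ gives Eq.~\eqref{alpha}. All constants will depend only on $N$, $\kappa$ and $b_0$, which gives the stated uniformity in $\beta$.

The idea is to work at the length scale on which the mass $M$ produces a free energy of order one. On that scale the monomers of the mass $m\ll M$ are dilute, and Proposition~\ref{domination} assigns a logarithmic energy to each isolated one.

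\subsection{Isolated monomers}

Let $0<M\leq1$, and let $J\in\{1,\ldots,\ell\}$ satisfy
\begin{equation}\label{J}
\F(M)\leq2NJ^2 .
\end{equation}
Put $r=\lfloor\ell/J\rfloor$ and cut each axis of the block lattice into $J$ arcs of length $r$ or $r+1$. This gives a $J\times J$ torus of cells, each with at most $4r^2$ blocks.

The \emph{pattern} of a monomer configuration assigns a label to each cell. The label is $0$ if the cell is empty, $\pm$ if it has exactly one monomer, on a site with $\epsilon=\pm1$, and $2$ if it has two or more. Fix an integer $\rho\geq\rho_0=\lceil\gamma/b_0\rceil$. An occupied cell is \emph{isolated} if no other occupied cell lies within distance $3\rho$ on the torus of cells.

\begin{lemma}\label{pattern}
Consider a pattern with $s$ occupied cells, of which $s_2$ have the label $2$ and $s_1$ are isolated with a label $\pm$. For $m=\zeta M$ with $0<\zeta\leq1$,
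\begin{equation}
\sum_{n\text{ with this pattern}}\W(n)\,m^{|n|}\leq e^{8Ns}\,\zeta^{s+s_2}\left(\frac{e\rho_0}{\rho}\right)^{\gamma s_1}.
\end{equation}
\end{lemma}

\begin{proof}
Choose a block in each of the $s_1$ cells. Around it place the function of the block distance $d$
\begin{equation}
g(d)=\gamma\log\frac{\rho r}{\max(d,\rho_0r)}\quad\text{for }d\leq\rho r,\qquad g(d)=0\quad\text{for }d>\rho r,
\end{equation}
with the sign of the label. Let $\phi$ be the sum of these functions.

A cell has diameter at most $r$, so $g=\gamma\log(\rho/\rho_0)$ on the whole cell. The other occupied cells are at block distance greater than $3\rho r$. Therefore $g$ vanishes on them, and the gradients of different terms have disjoint supports. The gradient of $\phi$ is at most $\gamma/\rho_0\leq b_0$. At most $4(2d+1)$ bonds join the distances $d$ and $d+1$. Using $\log(1+1/d)\leq1/d$, we find that each term contributes to the first sum in Eq.~\eqref{dom} at most
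\begin{equation}
4\kappa\gamma^2\sum_{d=\rho_0r}^{\rho r-1}(2d+1)\log^2\Big(1+\frac1d\Big)\leq8\kappa\gamma^2\Big(\log\frac\rho{\rho_0}+1\Big)=\gamma\log\frac{e\rho}{\rho_0}.
\end{equation}

Set $m_z=M$ on the occupied cells and $m_z=0$ elsewhere. By Eq.~\eqref{J}, each occupied cell contributes at most $4r^2\ell^{-2}\cdot2NJ^2\leq8N$ to the second sum in Eq.~\eqref{dom}. Hence
\begin{equation}\label{upper}
Z(\mu)/Z(0)\leq e^{8Ns}(e\rho/\rho_0)^{\gamma s_1}.
\end{equation}
On the other hand, every configuration with the given pattern has $|n|\geq s+s_2$ and
\begin{equation}
\prod_x\mu_x^{n_x}=M^{|n|}(\rho/\rho_0)^{2\gamma s_1}\geq m^{|n|}\,\zeta^{-s-s_2}(\rho/\rho_0)^{2\gamma s_1}.
\end{equation}
All terms in Eq.~\eqref{monomer} are non-negative, so the claim follows from Eq.~\eqref{upper}.
\end{proof}

\subsection{Free energy}

Let $\zeta=m/M$. If $\F(M)\leq1$, we use that every nonzero configuration has at least two monomers:
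\begin{equation}
\F(m)\leq e^{\F(m)}-1\leq\zeta^2\big(e^{\F(M)}-1\big)\leq2\zeta^2\F(M).
\end{equation}

If $\F(M)>1$, take $J=\min\{\ell,\lceil\sqrt{\F(M)}\,\rceil\}$. Then $J^2\leq4\F(M)$. Condition \eqref{J} holds as well, by Eq.~\eqref{apriori} in the case $J=\ell$. Fix the set of occupied cells and sum Lemma~\ref{pattern} over their labels. Each isolated cell gives at most a factor $p$, and each other occupied cell at most a factor $q$, where
\begin{equation}
p=e^{8N}\left[2\zeta(e\rho_0/\rho)^\gamma+\zeta^2\right],\qquad q=3e^{8N}\zeta .
\end{equation}
The sum over the set of isolated cells is at most $(1+p)^{J^2}$.

Join two of the remaining occupied cells if their distance is at most $3\rho$. This graph has no isolated vertex. A minimal edge cover therefore partitions it into stars, each with a center and at least one leaf. There are $J^2$ possible centers and at most $49\rho^2$ possible leaves for each center. Summing over all collections of stars gives at most
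\begin{equation}
\prod_{\text{stars}}\big(1+q^{|\text{star}|}\big)\leq\exp\Big(J^2q\big[(1+q)^{49\rho^2}-1\big]\Big).
\end{equation}
Now choose $\rho=\rho_0\lceil\zeta^{-1/(2+\gamma)}\rceil$. Then $q\rho^2\leq C$, and
\begin{equation}
\F(m)\leq CJ^2\left(\zeta\rho^{-\gamma}+\zeta^2\rho^2\right)\leq C\zeta^{1+\alpha}\F(M).
\end{equation}
This is the first inequality in Eq.~\eqref{ratio}. Taking $M=1$ and using Eq.~\eqref{apriori} gives the first inequality in Eq.~\eqref{absolute}.

\subsection{Chiral condensate and pion correlator}

The derivative of $\F$ with respect to $\log m$ is $mV\Sigma(m)$. By convexity it is increasing, and
\begin{equation}\label{convex}
mV\Sigma(m)\leq\F(em)-\F(m)\leq\F(em).
\end{equation}
By the bound just proved, there is a constant $\theta\in(0,1)$ with $\F(\theta M)\leq\F(M)/2$ for all $M\leq1$. Convexity then gives
\begin{equation}
\F(M)\leq2\left[\F(M)-\F(\theta M)\right]\leq2\log(1/\theta)\,MV\Sigma(M).
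\end{equation}
For $em\leq M$ these inequalities turn the bound on $\F$ into the bound on $\Sigma$ in Eq.~\eqref{ratio}. For $M/e<m\leq M$ it follows from $m\Sigma(m)\leq M\Sigma(M)$. Since $\|(D+1)^{-1}\|\leq1$, we have $\Sigma(1)\leq N$, and so $\Sigma(m)\leq Cm^\alpha$.

For the pion correlator we apply Lemma~\ref{pattern} with $m=M=1$ and $J=\ell$, so that the cells are the blocks. If $|x-y|>7\rho_0$, take $\rho=\lfloor|x-y|/7\rfloor$. The blocks of $x$ and $y$ are at distance at least $(|x-y|-1)/2>3\rho$, so both are isolated. Hence
\begin{equation}
\mathcal{C}(x,y)=\W(\delta_x+\delta_y)\leq e^{16N}(e\rho_0/\rho)^{2\gamma}\leq C|x-y|^{-2\gamma}.
\end{equation}
For smaller distances the lemma with $\rho=\rho_0$ bounds $\mathcal{C}$ by a constant. Since $2\gamma\geq4\alpha$, Theorem~\ref{main} is proved. \hfill$\square$

\section{Dirac Spectra and Other Lattices}\label{sec:spec}

\subsection{Spectral density}

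We prove Corollary~\ref{spectrum}. The eigenvalues $i\lambda_j$ of $\mathcal{D}$ are symmetric about zero. Since $t\leq\log(1+3t)$ for $0\leq t\leq1$, and $m\leq\lambda$,
\begin{equation}
\frac{\mathcal{N}(\lambda)}2\leq\lambda\,\tr(\mathcal{D}+\lambda)^{-1}=\sum_j\frac{\lambda^2}{\lambda_j^2+\lambda^2}\leq\sum_j\log\frac{\lambda_j^2+4\lambda^2}{\lambda_j^2+m^2}=\frac2{N_{\rm f}}\log\frac{\det(D+2\lambda)}{\det(D+m)}.
\end{equation}
By Jensen's inequality, the average of the right hand side is at most
\begin{equation}
\frac2{N_{\rm f}}\log\frac{Z(2\lambda)}{Z(m)}\leq\frac2{N_{\rm f}}\F(2\lambda)\leq CV\lambda^{1+\alpha}.
\end{equation}
This gives both statements. \hfill$\square$

\subsection{Random matrix theory}

To prove Corollary~\ref{normt}, suppose that the ratio lies in $[1/2,2]$ at both points. Then Eq.~\eqref{ratio} gives
\begin{equation}
\tfrac12\log\mathcal{Z}(1)\leq\F(\delta)\leq Cx_0^{-1-\alpha}\F(x_0\delta)\leq2aC\,x_0^{-\alpha}.
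\end{equation}
This is false once $x_0$ is large enough. \hfill$\square$

The corollary concerns the generating function of the Leutwyler-Smilga sum rules \cite{LS}. It does not exclude approximate agreement with random matrix theory for the first few eigenvalues. Nor does it, by itself, exclude convergence of their distributions after a volume dependent rescaling.

\subsection{Naive fermions on lattices of any parity}

The naive operator used in Ref.~\cite{KVZ} is obtained from Eq.~\eqref{dirac} by replacing $\eta_\nu$ with the Pauli matrices $\sigma_\nu$. Conjugation by $\sigma_1^{x_1}\sigma_2^{x_2}$ turns it into two copies of $\mathcal{D}$, both on our even tori and on open squares. Theorem~\ref{main} thus applies directly to naive fermions on even square tori with antiperiodic boundary conditions. If a side is odd, the finite volume symmetry class changes \cite{KVZ}, but the bound on the condensate survives in the thermodynamic limit.

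\begin{corollary}
Consider $N_{\rm f}\geq1$ naive flavors on $L_1\times L_2$ tori of arbitrary parities, with periodic or antiperiodic boundary conditions. For $0<m\leq1/e$,
\begin{equation}
\limsup_{L_1,L_2\to\infty}\Sigma(m)\leq Cm^\alpha,
\end{equation}
where $\Sigma=V^{-1}\partial_m\log Z$ with $V=L_1L_2$, and $\alpha$ is the exponent for $2N_{\rm f}$ staggered flavors.
\end{corollary}

\begin{proof}
The naive operator is anti-Hermitian and anticommutes with $\sigma_3$. Hence its determinant is a polynomial in $m$ with non-negative coefficients, and $\log Z$ is convex in $\log m$.

Switching off one hopping term changes $\log\det(D+m)$ by at most $C/m$, because $\|(D+m)^{-1}\|\leq1/m$ throughout. Dropping one plaquette changes the action by at most $\beta N_{\rm c}$. Cut the torus into open $r\times r$ squares, with $r$ even, and a remainder of single sites. This removes $O(V/r+r(L_1+L_2))$ links and plaquettes. Letting $L_1,L_2\to\infty$ and then $r\to\infty$, we see that $V^{-1}\log Z(m)$ has a limit at fixed $m>0$ which depends only on the open squares. It is therefore the same as for $2N_{\rm f}$ staggered flavors on even square tori. The claim follows from $mV\Sigma(m)\leq\log[Z(em)/Z(m)]$ and Eq.~\eqref{absolute}.
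\end{proof}

\subsection{Three dimensions at nonzero temperature}

\begin{corollary}
Let $L_3\geq4$ be even and fixed. Except for the value \eqref{alpha}, Theorem~\ref{main} holds for staggered fermions on $(\mathbb{Z}/L\mathbb{Z})^2\times\mathbb{Z}/L_3\mathbb{Z}$ with antiperiodic boundary conditions and $V=L^2L_3$. The constants depend on $L_3$.
\end{corollary}

\begin{proof}
After a conjugation by signs, the staggered phases are $\eta_1=1$, $\eta_3=(-1)^{x_1}$ and $\eta_2=(-1)^{x_1+x_3}$. Rows are replaced by the planes $x_2=t$. The matrix $\eta_2$ anticommutes with the hopping inside a plane, so $h_t$ is again Hermitian. The plaquettes inside a plane multiply $T_t$ by a positive gauge invariant function, which commutes with $\mathbf{B}$.

We use blocks of size $2\times2\times L_3$ and $\epsilon=(-1)^{x_1+x_2+x_3}$. Neighboring blocks are joined by $L_3$ disjoint plaquettes of the kind treated in Lemma~\ref{plaquette}. The directions $1$ and $2$ can still be exchanged by a conjugation by signs. Hence Proposition~\ref{domination} holds with $\kappa$ replaced by $L_3\kappa$, and Section~\ref{sec:mass} applies with $N$ replaced by $L_3N$.
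\end{proof}

For $G=\U(1)$, $N=1$ and $\beta=0$, with quarks of unit charge, $\mathcal{C}$ is the monomer correlation of the dimer model. For these slabs we thus obtain a pointwise power bound in place of the averaged decay of Ref.~\cite{TW}.

\section{Conclusions}\label{sec:concl}

We have shown that one massless staggered flavor is enough to make the chiral condensate of a two-dimensional lattice gauge theory vanish, at every $\beta\geq0$. The same holds for the valence condensate, so the non-compact symmetry has no condensate in these theories either. On even square tori the free energy grows at least as the power $1+\alpha$ of the mass on every scale below the cutoff. This is incompatible with the linear growth of a zero-mode integral. Any agreement of the partition function with random matrix theory is therefore approximate, and a discrepancy appears below a microscopic mass that does not grow with the volume.

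Several questions remain. The simulations of Ref.~\cite{KVZ} were quenched, and our method needs a positive integer power of the determinant to produce a transfer matrix. The quenched condensate may well diverge, as it appears to do in the Schwinger model \cite{DHNS}. We have no matching lower bound, which would show that the condensate vanishes slowly at large $N_{\rm c}$. Our constants are uniform at weak coupling, but the bounds are in lattice units and we have not taken a continuum limit. The case $\beta=0$ is included, but we have not shown that the constants stay bounded as $\beta\to0$. Finally, Eq.~\eqref{ratio} remains open on finite lattices with an odd side.

\appendix

\section{The Transfer Matrix}\label{appA}

We derive Eq.~\eqref{trace}. The reduction of the determinant is of the standard kind \cite{Gibbs}. Let $\chi_t$ be the restriction of $\chi$ to row $t$, and let $\mathsf{v}_t=\bigoplus_{x_1}\mathcal{R}(U_2(x_1,t))$. Then
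\begin{equation}
[\eta_2(D+\mu)\chi]_t=\omega_t\mathsf{v}_t\chi_{t+1}-\omega_{t-1}\mathsf{v}_{t-1}^\dagger\chi_{t-1}+h_t\chi_t .
\end{equation}
Put $X_t=(\omega_t^{-1}\mathsf{v}_t^\dagger\oplus\omega_t\mathsf{v}_t^\dagger)\,\tau(h_t)$, and consider the map $\Psi\mapsto(\Psi_{t+1}-X_t\Psi_t)_t$ on antiperiodic sequences $\Psi_t=(\chi_t,\chi'_t)$. Its determinant is $\pm\det(1+X_{L-1}\cdots X_0)$.

Alternatively, eliminate the second components, which amounts to setting $\chi'_t=\omega_{t-1}\mathsf{v}_{t-1}^\dagger\chi_{t-1}$. The first components of the map then become $(\omega_t\mathsf{v}_t)^{-1}[\eta_2(D+\mu)\chi]_t$. Since $\det(1+X)=\Tr\Gamma(X)$, we obtain
\begin{equation}\label{reduction}
\det(D+\mu)=\Tr\prod_{t=L-1}^0\left[\det\mathsf{v}_t\;\Gamma(\mathsf{v}_t\oplus\mathsf{v}_t)^\dagger\,\Omega_tT_t\right]
\end{equation}
up to a sign that depends only on $N$ and $L$. For $h_t=0$ and $\omega_t=\mathsf{v}_t=1$ the left hand side is non-negative and the right hand side is $2^{2NL}$. So the sign is positive.

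A gauge transformation $v\in G^L$ acts on the links of a row by $(U^v)_x=v_xU_xv_{x+1}^{-1}$. With $\mathsf{v}=\bigoplus_x\mathcal{R}(v_x)$, define the unitary operators
\begin{equation}
(\mathcal{G}_vf)(U)=\det\mathsf{v}\;\Gamma(\mathsf{v}\oplus\mathsf{v})^\dagger f(U^v).
\end{equation}
They satisfy $\mathcal{G}_v\mathcal{G}_{v'}=\mathcal{G}_{v'v}$, so $\Pi=\int dv\,\mathcal{G}_v$ is an orthogonal projection. They commute with $T_t$ because $h(U^v)=\mathsf{v}h(U)\mathsf{v}^\dagger$. They commute with $\mathbf{K}_t$ because the plaquette weights are class functions, and with $\Omega_t$ because $\omega_t$ is a scalar on each site.

Let $w_x$ be the plaquette weights in $\mathbf{K}_t$. The kernel of $\Pi\mathbf{K}_t$ is
\begin{equation}
(\Pi\mathbf{K}_t)(U',U)=\int dv\,\det\mathsf{v}\;\Gamma(\mathsf{v}\oplus\mathsf{v})^\dagger\prod_xw_x\big(U_xv_{x+1}U_x'^{-1}v_x^{-1}\big).
\end{equation}
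The arguments of $w_x$ are the plaquettes between a row $U$ and the next row $U'$, with vertical links $v$. Integrating Eq.~\eqref{reduction} with the plaquette weights therefore gives Eq.~\eqref{trace}.

\section{The One-Plaquette Estimate}\label{appB}

In this appendix we prove Lemma~\ref{plaquette}. The sign in Eq.~\eqref{k} plays no role.

\subsection{Oscillator representation}

Let $\beta\geq\beta_0>0$. Denote by $u\in\mathbb{R}^{2N_{\rm c}^2}$ the real and imaginary parts of the entries of $U$, so that $w(UU'^{-1})=e^{\beta u\cdot u'}$. Introduce one bosonic annihilation operator $a_s$ for each component, with vacuum $|0\rangle$ and total number operator $\hat n$. For $f\in L^2(G)\otimes\bigwedge\mathbb{C}^{4N}$ put
\begin{equation}
\Phi f=\int dU\,e^{\sqrt\beta\,u\cdot a^\dagger}|0\rangle\otimes f(U).
\end{equation}
The usual formulas for coherent states give
\begin{equation}\label{coherent}
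\Phi^\dagger\Phi=K[w],\qquad a_s\Phi=\sqrt\beta\,\Phi\,u_s,\qquad
\|f\|_+^2\equiv\big\|(1+1/\beta)^{\hat n/2}\Phi f\big\|^2=\langle f,K[w_+]f\rangle,
\end{equation}
where $w_+=w\,e^{\RE\tr U}$. In particular $K[w]$ and $K[w_+]$ are non-negative.

By a \emph{polynomial} we mean a polynomial in $a/\sqrt\beta$ and $a^\dagger/\sqrt\beta$ whose coefficients are matrices on the fermionic space. On the $n$-boson space, a monomial of degree $q$ has norm at most $((n+q)/\beta)^{q/2}$. Moreover, $(1+1/\beta)^n\geq e^{cn/\beta}$ with $c=\beta_0\log(1+1/\beta_0)$. Hence every polynomial $X$ obeys
\begin{equation}\label{poly}
\|X\Phi f\|\leq C_X\|f\|_+,
\end{equation}
where $C_X$ depends only on the degree, the norms of the coefficients and $\beta_0$.

The matrix elements of a representation of a compact linear group are polynomial functions of $u$. Fix such expressions for the entries of $k(U)$, and let a hat denote the substitution $u\to a/\sqrt\beta$. Since $\hat Y$ is nilpotent, $\hat B(b)=\exp[(e^b-1)\hat Y]$ is a polynomial of bounded degree. By Eq.~\eqref{coherent}, $\Phi B(b)=\hat B(b)\Phi$.

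For $\beta=0$ no oscillators are needed. We put $\Phi f=\int dU\,f(U)$, $\hat B=B$, $w_+=w=1$ and $\|f\|_+=\|\Phi f\|$. Polynomials are then just matrices, and Eq.~\eqref{poly} is trivial.

\subsection{Expansion to second order}

In both cases
\begin{equation}
B(-b)^\dagger K[w]B(b)=\Phi^\dagger\hat E(b)\Phi,\qquad\hat E(b)=\hat B(-b)^\dagger\hat B(b).
\end{equation}
For $|b|\leq1$, let $O(b^3)$ denote a polynomial of bounded degree whose coefficients are bounded by a constant times $|b|^3$. Define polynomials $A$ and $H$ by
\begin{equation}\label{expansion}
\hat E(b)=1+bA+\frac{b^2}2(A^2+H)+O(b^3).
\end{equation}
Since $\hat E(b)^\dagger=\hat E(-b)$, we have $A^\dagger=-A$ and $H^\dagger=H$. The polynomial $I(b)=1+\frac b2A+\frac{b^2}8(A^2+2H)$ then satisfies
\begin{equation}
I(-b)^\dagger I(b)=\hat E(b)+O(b^3),\qquad I(b)^\dagger I(b)=1+\frac{b^2}2H+O(b^3).
\end{equation}
By the first relation and Eq.~\eqref{poly},
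\begin{equation}
|\langle f,\Phi^\dagger\hat E(b)\Phi g\rangle|\leq\|I(-b)\Phi f\|\,\|I(b)\Phi g\|+C|b|^3\|f\|_+\|g\|_+ .
\end{equation}
The Cauchy-Schwarz inequality in $\mathbb{R}^2$ and the second relation now give
\begin{equation}\label{secondorder}
B(-b)^\dagger K[w]B(b)\prec K[w]+\frac{b^2}2\Phi^\dagger H\Phi+C|b|^3K[w_+].
\end{equation}
Again by Eq.~\eqref{poly}, $\Phi^\dagger H\Phi\leq CK[w_+]$. We can therefore take $w_b=w+C'b^2w_+$ with $C'\geq1$, and this is at most $e^{\kappa b^2}w$ for $\kappa=C'e^{N_{\rm c}}$. This proves the general part of the lemma, including the uniformity in $\beta\geq\beta_0$.

\subsection{Fermions in the fundamental representation}

For $\beta>0$, expanding $\hat B$ in Eq.~\eqref{expansion} gives
\begin{equation}
A=\hat Y-\hat Y^\dagger,\qquad H=\hat Y+\hat Y^\dagger+[\hat Y,\hat Y^\dagger].
\end{equation}
In the defining representation $k(U)=\sum_su_sk^s$ is linear. Each of the $2N_{\rm c}^2$ matrices $k^s$ has $2N_{\rm f}$ nonzero entries, all of modulus one. Hence $Y_s=-\sum_{ij}k^s_{ij}\psi_i^\dagger\xi_j$ has norm at most $2N_{\rm f}$.

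Put $p_i=\sum_j\hat k_{ij}\xi_j$ and $q_j=\sum_i\hat k_{ij}\psi_i^\dagger$, where the indices take $2N$ values. From
\begin{equation}
[\psi_i^\dagger\xi_j,\xi_{j'}^\dagger\psi_{i'}]=\delta_{ii'}\delta_{jj'}-\delta_{jj'}\psi_{i'}\psi_i^\dagger-\delta_{ii'}\xi_{j'}^\dagger\xi_j
\end{equation}
and the bosonic commutation relations we find
\begin{equation}
[\hat Y,\hat Y^\dagger]=\sum_{ij}(\hat k_{ij})^\dagger\hat k_{ij}-\sum_ip_i^\dagger p_i-\sum_jq_j^\dagger q_j+\frac1\beta\sum_sY_sY_s^\dagger .
\end{equation}
Since $(\psi_i+p_i)^\dagger(\psi_i+p_i)\geq0$,
\begin{equation}
\hat Y+\hat Y^\dagger=-\sum_i\big(\psi_i^\dagger p_i+p_i^\dagger\psi_i\big)\leq2N+\sum_ip_i^\dagger p_i .
\end{equation}
Adding the two gives
\begin{equation}
H\leq2N+\frac{8N^2}\beta+\sum_{ij}(\hat k_{ij})^\dagger\hat k_{ij}.
\end{equation}
Between $\Phi^\dagger$ and $\Phi$, the last term has the kernel
\begin{equation}
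\tr[k(U')^\dagger k(U)]\,w(UU'^{-1})=2N_{\rm f}\,\RE\tr(UU'^{-1})\,w(UU'^{-1}).
\end{equation}
By Eq.~\eqref{secondorder} we can thus take
\begin{equation}
w_b(U)=w(U)\left[1+b^2\left(N+\frac{4N^2}\beta+N_{\rm f}\,\RE\tr U\right)+C|b|^3e^{\RE\tr U}\right].
\end{equation}
Since $N_{\rm f}|\RE\tr U|\leq N$, this function is non-negative. For any $\kappa>2N+4N^2/\beta$ it is at most $e^{\kappa b^2}w(U)$ when $|b|$ is small enough. \hfill$\square$

\end{document}
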